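# Well-Posed First-Order Loss Balancing Forces a Saddle-Point Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to balance the $M$ losses of a physics-informed neural network (*PINN*) is to let the weights maximize a regularized objective. We show that existence and approximate uniqueness of the training outcome force this formulation. Consider any first-order method with arbitrary memory, acting on smooth positive losses of $d\ge2M$ parameters. Assume that its equilibria are Pareto stationary, exist on all strongly convex and all periodic problems, and differ by at most $\delta$ in every loss on each strongly convex problem. Then, on every problem, each equilibrium with losses above $\delta$ satisfies the stationarity conditions of a saddle-point reformulation up to $4\delta$. The convex regularizer comes from one nested family determined by the method. If the method ignores a common shift of the losses, a single regularizer suffices and the error is $3\delta$, which is optimal up to a constant factor. We also give conditions on linear least-squares problems that single out the Kullback–Leibler regularizer, and an impossibility theorem for methods that ignore the units of the equations.

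## 1 Introduction

A *PINN* approximates the solution of a boundary value problem by a parametrized function $u(\theta)$, $\theta\in\mathbb R^d$. Each of the $M$ equations and boundary conditions gives a vector $r_i(\theta)$ of residuals at its collocation points, and a loss $L_i(\theta)=\|r_i(\theta)\|^2$. These losses compete, so a training method must decide how to trade them off. Many rules exist, and their ranking changes from one equation to the next (Hao et al., 2023).

Bylinkin et al. (2025) proposed to stabilize training by solving the saddle-point problem (SPP)

$$
\min_{\theta\in\mathbb R^d}\max_{\pi\in\Delta}\Big[\mathcal L(\theta,\pi)=\sum_{i=1}^M\pi_iL_i(\theta)-\Psi(\pi)\Big].\tag{1}
$$

Here $\Delta$ is the unit simplex and $\Psi$ is a multiple of a Bregman divergence, typically $\lambda\,\mathrm{KL}(\pi\|\hat\pi)$. They proved that their method, `BGDA`, reaches approximately stationary points. They also reported that one tuning of its adaptive version works across most of a benchmark.

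This leaves open whether (1) is one good design among many, or whether stable training requires it. A method could use gradient norms, angles between gradients, tangent kernels and its whole history, and it need not optimize anything. We show that this freedom does not produce new solution concepts. If the equilibria of a first-order method are Pareto stationary, exist, and are nearly unique on strongly convex problems, then they nearly satisfy the stationarity conditions of problems of the form (1).

## 2 Related Works

### 2.1 Loss Balancing in Multi-Task Learning

Most theory gives sufficient conditions for a rule to reach Pareto stationarity; Hu et al. (2026) provide a unified framework. Navon et al. (2022) use bargaining axioms to select the direction of a single step.

The closest negative result is due to Boudou et al. (2026), who show that non-affine aggregation of gradients does not preserve monotonicity of the update operator on convex problems. Our hypotheses concern only the equilibria. They also allow memory, loss values and residual Jacobians, so adaptive methods can satisfy them. Letcher (2021) proves an impossibility theorem for games in which each loss controls its own parameters.

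### 2.2 Loss Balancing in *PINN*s

Common weights come from gradient statistics (Wang et al., 2021) or from traces of the neural tangent kernel (Wang et al., 2022). Minimax weights were used by Liu and Wang (2021) and analyzed in Bregman geometry by Bylinkin et al. (2025). These works start from a chosen scheme. We know of no earlier derivation of (1) from requirements on the outcome of training.

### 2.3 Revealed Preference and Integrability

Several of our tools come from economics and convex analysis. Recovering an objective from acyclic choices goes back to Houthakker (1950). Closed ascending curves are Ville's obstruction to such a recovery (Hurwicz and Richter, 1979). Pairwise consistency does not exclude cycles in dimension three or more (Gale, 1960; Peters and Wakker, 1991). We use the parametrization of Minty (1962) and the chain construction of Rockafellar (1966). De Pascale and Pegon (2025) study a quasiconvex analogue of the latter for regular maps.

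The objectives we obtain resemble uncertainty-averse, variational and multiplier preferences (Cerreia-Vioglio et al., 2011; Maccheroni et al., 2006; Strzalecki, 2011). Our decoupling condition is in the spirit of Luce (1959) and Lensberg (1987).

These theories take a preference, a demand map or a choice rule on outcomes as given. A training method supplies none of these. We extract such an object from the method, and the error we obtain does not depend on $M$ or $d$.

## 3 Our Contribution

All results concern first-order methods, smooth positive losses and $d\ge2M$.

- **Necessity of the reformulation.** Suppose equilibria are Pareto stationary, exist on strongly convex and periodic problems, and agree up to $\delta$ in loss on strongly convex problems. Then those with losses above $\delta$ are $4\delta$-balanced for a nested family of SPPs (Theorem 1). No continuity of the method is assumed.
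- **A single regularizer.** If the method is also shift-invariant, one problem (1) describes all its equilibria up to $3\delta$. The constant cannot be lowered below $1/2$ (Theorem 2).
- **The KL divergence.** Let $M\ge3$, and let a shift-invariant method read only the losses and their gradients. Uniqueness, positive weights and decoupling on linear least-squares problems force $\Psi=\lambda\,\mathrm{KL}(\cdot\|\hat\pi)$ or fixed weights (Theorem 3).
- **Limits of automatic balancing.** Suppose equilibria are Pareto stationary and exist on strongly convex problems. A method that ignores the units of the equations then either rests only at stationary points of one fixed loss, or has arbitrarily different outcomes on such problems (Theorem 4).

## 4 Setup

### 4.1 Problems and Methods

Fix $M\ge2$, $d\ge2M$ and $n_1,\dots,n_M\ge2$. A *problem* is a tuple of smooth maps $r_i:\mathbb R^d\to\mathbb R^{n_i}\setminus\{0\}$ whose losses $L_i=\|r_i\|^2$ have Lipschitz gradients. We call it *convex* if every $L_i$ is strongly convex, and *periodic* if every $r_i$ is $2\pi$-periodic in each parameter. For a linear PDE with linearly independent collocation conditions, every such tuple is the residual of some smooth ansatz $u(\theta)$.

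The *answer* at $\theta$ is the collection $(r_i(\theta),Dr_i(\theta))_{i\le M}$. A *first-order method* is an iteration

$$
(\theta^{t+1}-\theta^t,\;z^{t+1})=\mathcal A\big(z^t,\ \text{answer at }\theta^t\big),
$$

where the map $\mathcal A$ and the set of states $z$ are arbitrary. The state may hold weights, momenta, preconditioners or all previous answers.

**Definition 1.** A point $\theta$ is an *equilibrium* if, for some state $z$, the run started at $(\theta,z)$ stays at $\theta$ forever. The *spread* $\delta$ of the method is the supremum of $\|L(\theta)-L(\theta')\|_\infty$ over all convex problems and all pairs of their equilibria.

If $\mathcal A$ is continuous and $(\theta^t,z^t)$ converges, the limit of $\theta^t$ is an equilibrium. If on each convex problem all runs have the same limit, then $\delta=0$.

The proofs use only one property of this definition: whether $\theta$ is an equilibrium depends only on the answer at $\theta$. Hence they also apply to any first-order stopping test. For methods with decaying step sizes, one may instead define equilibria as limits of runs whose answers carry vanishing errors. That notion has the same property, since the same sequence of answers can be replayed on another problem.

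### 4.2 Assumptions

**Assumption 1.** Every equilibrium is Pareto stationary: $\sum_i\pi_i\nabla L_i(\theta)=0$ for some $\pi\in\Delta$.

This holds whenever the steps are positive multiples of a negative weighted gradient.

**Assumption 2.** Every convex problem has an equilibrium.

**Assumption 3.** Every periodic problem has an equilibrium.

Periodic problems have a compact parameter space, so Assumption 3 is a weak form of convergence on nonconvex losses. Appendix B gives a substitute that uses coercive problems.

### 4.3 Notation

Let $\mathcal D=(0,\infty)^M$ and $\mathbf 1=(1,\dots,1)$. Vector inequalities, including strict ones, hold in every coordinate. Let $\mathcal E$ be the set of pairs $(\ell,J)=(L(\theta),DL(\theta))\in\mathcal D\times\mathbb R^{M\times d}$ over all equilibria of all problems. The method is *shift-invariant* if $(\ell,J)\in\mathcal E$ implies $(\ell+t\mathbf 1,J)\in\mathcal E$ whenever $\ell+t\mathbf 1\in\mathcal D$.

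**Definition 2.** A point $\theta$ is *$\varepsilon$-balanced* for (1) if some $\pi\in\Delta$ satisfies

$$
\nabla_\theta\mathcal L(\theta,\pi)=0,\qquad \mathcal L(\theta,\pi)\ge\Phi(\theta)-\varepsilon,\qquad\text{where }\Phi(\theta)=\max_{\pi'\in\Delta}\mathcal L(\theta,\pi').
$$

For strongly convex $\Psi$, being $0$-balanced means $\nabla\Phi(\theta)=0$. On a convex problem, an $\varepsilon$-balanced point minimizes $\Phi$ up to $\varepsilon$.

## 5 Characterization and Analysis

We begin with the equilibria whose weights are determined uniquely. Call $(p,w)\in\mathcal D\times\Delta$ a *regular pair* if $(p,J')\in\mathcal E$ for some matrix $J'$ with range $w^\perp$. We call $J'$ a *witness*. The pair is *independent of* a matrix $J$ if the row spaces of $J$ and of some witness meet only at zero.

**Lemma 1.** *Under Assumptions 1 and 2, let $O\subset\mathcal D$ be open and nonempty. Given finitely many $M\times d$ matrices, there is a regular pair $(p,w)$ with $p\in O$ and one witness that makes it independent of all of them.*

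The next lemma places equilibria of two unrelated problems inside one convex problem. This is how a condition on convex problems constrains nonconvex ones.

**Lemma 2.** *Let $(\ell,J)\in\mathcal E$, and let $(p,w)$ be a regular pair independent of $J$. Suppose that*

$$
p>\ell+Jx\ \text{ for some }x,\qquad\langle w,\ell-p\rangle>0 .
$$

*Then some convex problem has two equilibria with loss vectors $\ell$ and $p$. In particular, $\|p-\ell\|_\infty\le\delta$.*

Both lemmas are proved in Appendix A. Lemma 2 compares only two equilibria at a time. The main step uses Assumption 3 to control cycles of any length.

**Lemma 3.** *Under Assumptions 1 and 3, let $\delta<\infty$. There are no regular pairs $(p_1,w_1),\dots,(p_k,w_k)$ such that, with $p_{k+1}=p_1$,*

$$
\langle w_j,p_{j+1}-p_j\rangle>2\delta\quad\text{for all }j.
$$

Appendix B turns such a cycle into a periodic problem with no equilibrium. Since there are no cycles, regular pairs can be ranked, and the ranking defines an objective.

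**Theorem 1.** *Under Assumptions 1–3, let $\delta<\infty$. There is a nondecreasing, lower semicontinuous, quasiconvex function $U:\mathcal D\to\mathbb R$, depending only on the method, with the following property. Define the nested convex regularizers*

$$
\Psi_c(\pi)=\sup\{\langle\pi,p\rangle:\ p\in\mathcal D,\ U(p)\le c\}.
$$

*Let $\theta$ be an equilibrium of any problem, with $L(\theta)>\delta\mathbf 1$, and put $c=U(L(\theta))$. Then some $\pi\in\Delta$ satisfies*

$$
\sum_i\pi_i\nabla L_i(\theta)=0,\qquad\langle\pi,L(\theta)\rangle\ge\Psi_c(\pi)-4\delta.\tag{2}
$$

*In particular, $\theta$ is $4\delta$-balanced for (1) with $\Psi=\Psi_c$.*

*If $\delta=0$, then $U$ is strictly increasing, that is, $U(p)<U(p')$ for $p<p'$. The equilibrium of each convex problem is then the unique minimizer of $U\circ L$. Conversely, every strictly increasing, lower semicontinuous, quasiconvex $U$ arises in this way from a method with $\delta=0$ that satisfies Assumptions 1–3.*

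The proof is in Appendix C. Thus, whatever statistics a method monitors, the trade-off it finally accepts is approximately a best response to the loss values. The regularizer may vary only with the scalar level $c$. Shift invariance removes this variation.

**Theorem 2.** *Under Assumptions 1–3, let the method be shift-invariant with $\delta<\infty$. There is one proper closed convex $\Psi:\Delta\to\mathbb R\cup\{+\infty\}$ such that every equilibrium of every problem is $3\delta$-balanced for (1). Already for $M=2$, the constant $3$ cannot be replaced by any number below $1/2$.*

Appendix D proves this and shows that Assumption 3 cannot be dropped.

The next result identifies the regularizer. It does not use Assumptions 1–3. Its conditions (i) and (ii) involve only positive convex quadratic losses, which arise from a linear PDE and a linear ansatz.

**Theorem 3.** *Let $M\ge3$. Let the method be shift-invariant, and let it read only $L(\theta)$ and $DL(\theta)$. Assume:*

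*(i) Every problem with strongly convex quadratic losses has exactly one equilibrium. It is stationary for a combination of the losses with strictly positive weights.*

*(ii) Write $\theta=(x,y)\in\mathbb R^{d-1}\times\mathbb R$. If some loss $L_k$ is a strongly convex quadratic in $y$ alone and the others are strongly convex quadratics in $x$ alone, then an equilibrium exists and its $x$-part does not depend on $L_k$.*

*Then there are $\hat\pi\in\Delta$ with $\hat\pi>0$, and $\lambda\in(0,\infty]$, such that every equilibrium of every problem satisfies*

$$
\sum_i\hat\pi_i\,e^{L_i(\theta)/\lambda}\,\nabla L_i(\theta)=0.\tag{3}
$$

We prove this in Appendix E. For finite $\lambda$, equation (3) is stationarity for (1) with $\Psi=\lambda\,\mathrm{KL}(\cdot\|\hat\pi)$, the problem of Bylinkin et al. (2025). The case $\lambda=\infty$ is fixed weighting. The stationary points of both formulations satisfy (i) and (ii).

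## 6 Consequences for Automatic Weighting

A common goal is to remove the choice of scales altogether. Call a method *unit-free* if $(\ell,J)\in\mathcal E$ implies $(\Lambda\ell,\Lambda J)\in\mathcal E$ for every positive diagonal matrix $\Lambda$. Call it *gradient-only* if membership in $\mathcal E$ does not depend on $\ell$.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) For a unit-free method, at least one of the following is true.*

- *There is an index $i$ such that $\nabla L_i=0$ at every equilibrium of every problem.*
- *For every $K>1$, some convex problem has equilibria $\theta,\theta'$ with $L_i(\theta)\ge KL_i(\theta')$ and $L_j(\theta')\ge KL_j(\theta)$ for some $i,j$.*

*(b) For a gradient-only method with $\delta<\infty$, there is one $\hat\pi\in\Delta$ such that every equilibrium is stationary for $\sum_i\hat\pi_iL_i$.*

The proof is in Appendix F. The kernel-trace weights $\pi_i\propto\|Dr_i\|_F^{-2}$ and the gradient-norm weights $\pi_i\propto\|\nabla L_i\|^{-1}$ are unit-free, with the convention that the method rests when one of these norms vanishes. Both have equilibria at which no gradient is zero. Hence neither has exactly one equilibrium on every convex problem. By part (a), no added memory or statistics can repair this while the method stays unit-free, satisfies Assumption 1 and does not single out one loss.

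## 7 Discussion

Within first-order methods with Pareto stationary equilibria, the saddle-point reformulation follows from existence and uniqueness of the outcome. The conclusion degrades linearly when uniqueness is only approximate. For such methods, the design choices are the regularizer and the algorithm that reaches its stationary points.

The theorems describe equilibria, including unstable ones, and do not address convergence rates or the PDE error. Their hypotheses range over all smooth ansatz families with positive losses. A scheme that violates them may still behave well for one architecture, or when all residuals can be driven to zero.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Since $d\ge2M$, a generic $M$-dimensional subspace meets each of the given row spaces only at zero. Let $v_1,\dots,v_M$ be an orthonormal basis of such a subspace. For $b\in O$ and $\sigma>0$, consider the convex problem

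$$
L_i(\theta)=b_i+\frac\sigma2\|\theta-v_i\|^2,\tag{4}
$$

with $r_i$ equal to $\sqrt{L_i}$ times a fixed unit vector. By Assumptions 1 and 2, it has an equilibrium $\theta=\sum_iw_iv_i$ with $w\in\Delta$. The Jacobian $J'$ there satisfies

$$
J'^\top y=\sigma\sum_i\big(\langle y,\mathbf 1\rangle w_i-y_i\big)v_i .
$$

So $\ker J'^\top=\mathbb Rw$, the range of $J'$ is $w^\perp$, and its rows lie in the chosen subspace. The loss vector has coordinates $p_i=b_i+\frac\sigma2\|w-e_i\|^2$, so $p\in O$ for small $\sigma$. ∎

**Proof of Lemma 2.** Let $J'$ be the witness, and put $c=\langle w,\ell-p\rangle>0$. The vector $p-\ell+c\mathbf 1$ lies in $w^\perp$, the range of $J'$. Independence gives $\ker J+\ker J'=\mathbb R^d$. Hence there is $v$ with $Jv=Jx$ and $J'v=p-\ell+c\mathbf 1$. Therefore

$$
Jv<p-\ell<J'v.\tag{5}
$$

Let $m:\mathbb R^3\to\mathbb R$ be the maximum of the coordinates, convolved with an even smooth probability density supported in $[-\mu,\mu]^3$. It is smooth and convex, has a bounded Hessian, and commutes with adding a common constant to its arguments. It is at least the maximum, and equals it when one argument leads the others by more than $2\mu$. Writing $J_i,J_i'$ for the rows, set

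$$
L_i(\theta)=m\Big(\ell_i+J_i\theta+\mu\|\theta\|^2,\ \ p_i+J_i'(\theta-v)+\mu\|\theta-v\|^2,\ \ \mu+\mu\|\theta\|^2\Big).
$$

This function is positive, and it equals $\mu\|\theta\|^2$ plus a convex function with bounded Hessian. By (5), for small $\mu$ it coincides with its first argument near $0$ and with its second argument near $v$. So $(L,DL)$ equals $(\ell,J)$ at $0$ and $(p,J')$ at $v$.

It remains to match the residuals. The two pairs come from equilibria of two problems, which we translate to $0$ and $v$. Near these points we have two sphere-valued maps $r_i/\|r_i\|$. Make each constant outside a small ball by a cutoff followed by normalization. The sphere is connected because $n_i\ge2$, so the two constants can be joined by a smooth function of $\langle v,\theta\rangle$ between the balls.

This gives one smooth sphere-valued map $s_i$ on $\mathbb R^d$. The residuals $\sqrt{L_i}\,s_i$ reproduce both answers, so $0$ and $v$ are equilibria. ∎

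## Appendix B. Proof of Lemma 3

Suppose such a cycle exists, and fix a witness for each pair. Indices are cyclic.

**Forbidden velocities.** Let $G_0=\mathcal D\times\{v\in\mathbb R^M:v>0\}$. For $1\le j\le k$, let $G_j$ consist of the pairs $(q,v)\in\mathcal D\times\mathbb R^M$ such that

$$
\|q-p_j\|_\infty>\delta,\qquad\langle w_j,q-p_j\rangle>0,\qquad tv>q-p_j\ \text{ for some }t>0.\tag{6}
$$

These sets are open, and their fibers over each $q$ are convex cones. A nonempty fiber contains every $v>0$.

Let $e\in\mathbb R^d$ lie outside the row spaces of the $k$ witnesses. Then

$$
(q,v)\in G_0\cup\dots\cup G_k\quad\Longrightarrow\quad(q,ve^\top)\notin\mathcal E.\tag{7}
$$

For $G_0$ this follows from Assumption 1. For $G_j$ we have $p_j>q-tv$, so Lemma 2 would give $\|q-p_j\|_\infty\le\delta$, contrary to (6).

**A closed curve.** Choose $\delta<\delta_1<\delta_2$ with $\langle w_j,p_{j+1}-p_j\rangle>\delta_1+\delta_2$ for all $j$. Choose $\epsilon>0$ smaller than every coordinate of every $p_j$. Put $a_j=\max\{p_j-\delta_2\mathbf 1,\ \epsilon\mathbf 1\}$, coordinatewise. Then

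$$
\|a_{j+1}-p_j\|_\infty\ge\langle w_j,a_{j+1}-p_j\rangle>\delta_1 .
$$

Let $b_j$ be the point of the open segment $(p_j,a_{j+1})$ with $\|b_j-p_j\|_\infty=\delta_1$. We have $b_j>\epsilon\mathbf 1$ and $b_j>p_j-\delta_2\mathbf 1$, so $b_j>a_j$. For small $\eta>0$, consider the closed polygon in $\mathcal D$ with edges

$$
a_j+\eta\mathbf 1\ \longrightarrow\ b_j\ \longrightarrow\ a_{j+1}+\eta\mathbf 1 .
$$

The first edge has a positive direction, so its position–velocity pairs lie in $G_0$.

On the closed second edge, the first two conditions of (6) hold for $\eta=0$, and hence for small $\eta$. Its direction is $v=a_{j+1}-b_j+\eta\mathbf 1$. For some $\tau>0$ we have $b_j-p_j=\tau(a_{j+1}-b_j)<\tau v$. Thus $q=b_j+sv$ satisfies $q-p_j<(\tau+s)v$ for $s\in[0,1]$, and this edge lies in $G_j$.

Every vertex is an endpoint of an edge of the second kind. At that vertex, both adjacent directions and all their convex combinations lie in the fiber of the corresponding $G_j$. Parametrize the polygon piecewise linearly with period $2\pi$, and mollify it with a narrow kernel. The new velocity is an edge velocity or, near a vertex, a convex combination of the two adjacent ones. By openness and compactness, we obtain a smooth periodic curve $\gamma$ with $(\gamma,\gamma')\in G_0\cup\dots\cup G_k$ everywhere.

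**The contradiction.** Take $e\in\mathbb Z^d$ outside the row spaces of the witnesses, and set $L(\theta)=\gamma(\langle e,\theta\rangle)$, with residuals of constant direction. This problem is periodic and its Jacobian is $\gamma'e^\top$. By (7) it has no equilibrium, contrary to Assumption 3. ∎

**Remark (coercive problems).** The same curve traps weighted gradient steps on a coercive problem. Choose a plane that meets the row space of each witness only at zero. Let $\rho$ be the squared distance to its unit circle, and let $\varphi$ be the polar angle of the projection onto the plane. Put $L=\gamma(\varphi)+\rho\mathbf 1$ on $\{\rho\le1/4\}$, and extend it to positive coercive losses.

In this tube $\langle\nabla\rho,\nabla L_i\rangle=4\rho$. So there is no equilibrium off the circle by Assumption 1, and none on it by (7). From $\{\rho\le1/16\}$, a small step $\theta^+=\theta-\eta\sum_i\pi_i\nabla L_i$ with any $\pi\in\Delta$ gives $\rho(\theta^+)\le(1-4\eta)\rho(\theta)+C\eta^2$. Hence this set is invariant for small $\eta$. Assumption 3 may therefore be replaced by the following: on every coercive problem and from almost every initial point, the method run with sufficiently small weighted gradient steps accumulates at an equilibrium, where the set of equilibria does not depend on the step size.

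## Appendix C. Proof of Theorem 1

We first relate an arbitrary equilibrium to regular pairs.

**Lemma 4.** *Under Assumptions 1 and 2, let $(\ell,J)\in\mathcal E$ with $\ell>\delta\mathbf 1$. Let $q\in\mathbb R^M$ satisfy $q>\ell+Jx$ for some $x$, and let $\delta'>\delta$. Then some regular pair satisfies*

$$
p>\ell-\delta'\mathbf 1,\qquad\langle w,q-p\rangle>0.
$$

*Proof.* If $\|q-\ell\|_\infty\le\delta$, then $q>0$ and $q>\ell-\delta'\mathbf 1$. Lemma 1 gives a regular pair with $\ell-\delta'\mathbf 1<p<q$, which suffices.

Otherwise, choose $\eta>0$ so that $q'=q-\eta\mathbf 1$ still satisfies $q'>\ell+Jx$ and $\|q'-\ell\|_\infty>\delta$. Choose $s\in(0,1)$ so that $\bar p=\ell+s(q'-\ell)$ satisfies

$$
\delta<\|\bar p-\ell\|_\infty<\min\{\delta',\ \min_i\ell_i\}.
$$

Then $\bar p\in\mathcal D$ and $\bar p>\ell+J(sx)$. By Lemma 1, there are regular pairs independent of $J$ with $p$ arbitrarily close to $\bar p$. When $p$ is close enough, we have $p>\ell-\delta'\mathbf 1$, and Lemma 2 forces $\langle w,p-\ell\rangle\ge0$. Hence $s\langle w,q'-\ell\rangle\ge-\|p-\bar p\|_\infty$. Since $q-p=\eta\mathbf 1+(1-s)(q'-\ell)+\bar p-p$,

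$$
\langle w,q-p\rangle\ge\eta-\|p-\bar p\|_\infty/s,
$$

which is positive for $p$ close to $\bar p$. ∎

**Construction of $U$.** Let $(p_k,w_k)_{k\ge1}$ be a dense sequence in the set of regular pairs. The inequalities of Lemma 4 are strict, so its pair can be taken from this sequence. Write $m\to k$ if $\langle w_m,p_k-p_m\rangle>2\delta$. By Lemma 3, this directed graph has no cycles.

Let $u_k$ be the sum of $2^{-m}$ over $m=k$ and over all $m$ from which a directed path leads to $k$. Then $u_k\ge2^{-k}$, and

$$
u_m\le u_k-2^{-k}\quad\text{whenever a nonempty directed path leads from }m\text{ to }k.\tag{8}
$$

Call $k$ *active at* $\ell$ if $\langle w_k,\ell-p_k\rangle>4\delta$. Define

$$
U(\ell)=\sup\{u_k:\ k\text{ is active at }\ell\},\qquad\sup\emptyset=0 .
$$

Every nonempty sublevel set is the intersection of $\mathcal D$ with closed half-spaces whose normals lie in $\Delta$. So $U$ is nondecreasing, lower semicontinuous and quasiconvex.

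**Main inequality.** Let $(\ell,J)\in\mathcal E$ with $\ell>\delta\mathbf 1$. We claim that

$$
\ell'\in\mathcal D,\quad\ell'>\ell+Jx+4\delta\mathbf 1\quad\Longrightarrow\quad U(\ell')>U(\ell).\tag{9}
$$

Let $\delta>0$. Lemma 4 with $q=\ell'-4\delta\mathbf 1$ and $\delta'=2\delta$ gives an index $k$ that is active at $\ell'$ and has $p_k>\ell-2\delta\mathbf 1$. Every $m$ active at $\ell$ then satisfies $m\to k$. By (8), $U(\ell)\le u_k-2^{-k}<U(\ell')$.

Let $\delta=0$. By Lemma 1, choose $n$ with $\ell+Jx<p_n<\ell'$, so that $n$ is active at $\ell'$. For each $m$ active at $\ell$, apply Lemma 4 with $q=p_n$ and $\delta'=\langle w_m,\ell-p_m\rangle>0$. It gives $k$ with $m\to k\to n$. Hence $U(\ell)\le u_n-2^{-n}<U(\ell')$.

**The weights.** Put $c=U(\ell)$. By (9), the convex set $A=\{p\in\mathcal D:U(p)\le c\}$ is disjoint from the open convex set

$$
B=\ell+4\delta\mathbf 1+\operatorname{range}J+\mathcal D .
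$$

Take $\pi\ne0$ with $\sup_A\langle\pi,\cdot\rangle\le\inf_B\langle\pi,\cdot\rangle$. The infimum is finite, so $\pi\ge0$ and $J^\top\pi=0$. Normalizing $\pi$ to lie in $\Delta$ gives (2). Since $\ell\in A$, we have $\langle\pi',\ell\rangle-\Psi_c(\pi')\le0$ for all $\pi'$. So the equilibrium is $4\delta$-balanced.

**The case $\delta=0$.** If $\ell<\ell'$, choose $n$ with $\ell<p_n<\ell'$. Every $m$ active at $\ell$ satisfies $m\to n$, so $U(\ell)<U(\ell')$. On a convex problem, (2) gives $\langle\pi,L(\theta')\rangle>\langle\pi,L(\theta)\rangle\ge\Psi_c(\pi)$ for every $\theta'\ne\theta$. Hence $U(L(\theta'))>c$.

**The converse.** Given $U$, take a method that rests exactly when (2) holds with $\delta=0$. Assumption 1 is immediate, and the preceding argument shows that the spread is zero.

The lower semicontinuous function $U\circ L$ attains its minimum on a periodic problem. It also does so on a convex problem, since $L(\theta)>L(0)$ outside a ball. Let $\theta$ be a minimizer, and define $\ell,J,c,A$ as above.

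Strict monotonicity gives $U<c$ on the interior of $A$, which is nonempty. If $\ell+Jx$ were in this interior, then so would be $L(\theta+tx)=(1-t)\ell+t(\ell+Jx+o(1))$ for small $t>0$, contradicting minimality. Separation therefore gives $\pi\neq0$ with $J^\top\pi=0$ and $\sup_A\langle\pi,\cdot\rangle\le\langle\pi,\ell\rangle$. Since $A$ contains every $p$ with $0<p<\ell$, we have $\pi\ge0$. Thus $\theta$ is an equilibrium. ∎

## Appendix D. Proof of Theorem 2

Every closed chain of regular pairs satisfies

$$
\sum_j\big(\langle w_j,p_{j+1}-p_j\rangle-2\delta\big)\le0.\tag{10}
$$

Indeed, replacing $p_j$ by $p_j+t_j\mathbf 1$ with $t_j\ge0$ preserves regularity and adds $t_{j+1}-t_j$ to the $j$-th term. We can make all terms equal in this way, so a positive sum would contradict Lemma 3.

Fix a regular pair $(p_0,w_0)$. For $q\in\mathbb R^M$, define

$$
h(q)=\sup\sum_{j=0}^k\big(\langle w_j,p_{j+1}-p_j\rangle-2\delta\big),\qquad p_{k+1}=q,
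$$

where the supremum is over $k\ge0$ and regular pairs $(p_1,w_1),\dots,(p_k,w_k)$. This is a supremum of affine functions with slopes in $\Delta$, and $h(p_0)\le0$ by (10). So $h$ is finite, convex and nondecreasing, and $h(q+t\mathbf 1)=h(q)+t$. Its conjugate $\Psi=h^*$ has domain in $\Delta$, and $\Phi=h\circ L$. Appending one pair to a chain shows that

$$
h(q)\ge h(p)+\langle w,q-p\rangle-2\delta\quad\text{for every regular pair }(p,w).
$$

Let $(\ell,J)\in\mathcal E$. After a shift, which does not affect the conclusion, we may assume $\ell>\delta\mathbf 1$. For $q>\ell+Jx$ and $\delta'>\delta$, Lemma 4 gives

$$
h(q)\ge h(p)-2\delta\ge h(\ell)-\delta'-2\delta .
$$

Let $q\to\ell+Jx$ and $\delta'\to\delta$. Since $h$ is finite everywhere, Fenchel duality gives

$$
h(\ell)-3\delta\le\inf_xh(\ell+Jx)=\max\{\langle\pi,\ell\rangle-\Psi(\pi):\ \pi\in\Delta,\ J^\top\pi=0\}.
$$

So the equilibrium is $3\delta$-balanced.

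**Sharpness.** Let $M=2$ and $a>0$. Let the method rest at Pareto stationary points with $|L_1-L_2|\le a/2$, and at stationary points of the larger loss. Every minimizer of $\max\{L_1,L_2\}$ qualifies, so Assumptions 1–3 hold.

Between two Pareto points of a convex problem, the two losses move in opposite directions. So two equilibria inside the strip $|L_1-L_2|\le a/2$ differ by at most $a$ in each loss. An equilibrium outside the strip is the only one, because every other Pareto point lies farther outside on the same side. Hence $\delta\le a$.

There are regular pairs $(p,e_1)$ with $p_2-p_1=a/2$, and $(p',e_2)$ with $p_1'-p_2'=a/2$. If $\Psi$ is infinite at $e_1$ or $e_2$, one of them is not $\varepsilon$-balanced for any $\varepsilon$. Otherwise their errors in Definition 2 are at least $a/2+\Psi(e_1)-\Psi(e_2)$ and $a/2+\Psi(e_2)-\Psi(e_1)$. One of these is at least $a/2\ge\delta/2$. ∎

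**Remark (Assumption 3 is needed).** Let $M=3$, and let $S\ne0$ be skew-symmetric with $S\mathbf 1=0$. Let $w(\ell)$ solve $\ell\in(I+S)w+N_\Delta(w)$, where $N_\Delta$ is the normal cone. This map is continuous, monotone and shift-invariant. Gradient descent with weights $w(L(\theta))$ satisfies Assumption 1. It satisfies Assumption 2 by Brouwer's theorem applied to $\pi\mapsto w(L(\arg\min\langle\pi,L\rangle))$, and it has $\delta=0$ by monotonicity. But the Jacobian of $w$ at $\mathbf 1$ is not symmetric, so $w$ is not a selection of any convex subdifferential.

## Appendix E. Proof of Theorem 3

Extend $\mathcal E$ and the notion of a regular pair to all loss vectors in $\mathbb R^M$ by shifts. We use the following facts (Minty, 1962; Rockafellar and Wets, 1998, Chapter 12). A monotone map $W:\mathbb R^M\rightrightarrows\mathbb R^M$ with $I+W$ onto is maximal monotone. A maximal monotone map has a closed graph and convex values. If its range is bounded, all its values are nonempty.

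**Step 1: quadratic comparison.** Let $(\ell,J)\in\mathcal E$, and let $(\ell+Jx,w)$ be regular and independent of $J$, with witness $J'$. We claim that

$$
\langle w,Jx\rangle\ge0.\tag{11}
$$

Otherwise put $c=-\langle w,Jx\rangle/2>0$. As in Lemma 2, there is $v$ with $Jv=Jx$ and $J'v=Jx+2c\mathbf 1$. The vectors $y_i=(J'_i-J_i)^\top$ satisfy $\langle y_i,v\rangle=2c$. So

$$
H_i=I-\frac{vv^\top}{\|v\|^2}+\frac{y_iy_i^\top}{2c}
$$

is positive definite, and $H_iv=y_i$. For large $K$, the losses $L_i(\theta)=K+\ell_i+J_i\theta+\frac12\theta^\top H_i\theta$ are positive. At $0$ they give the pair $(\ell+K\mathbf 1,J)$. At $v$ they give $(\ell+Jx+(K+c)\mathbf 1,J')$. Both points are equilibria, contrary to (i).

**Step 2: a monotone rule.** Take (4) with $\sigma=1$, an orthonormal frame $V=(v_1,\dots,v_M)$, and $b\in\mathbb R^M$, shifted to be positive. Let $P_V(b)$ be the weight vector of its equilibrium, which is positive by (i). The loss vector there is $b-P_V(b)$ up to a shift.

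Let $V,V'$ have spans that meet only at zero. Put $w=P_V(b)$, $w'=P_{V'}(b')$ and $z=(b-w)-(b'-w')$. The Jacobian $J$ at the second equilibrium has range $w'^\perp$, so we may apply (11) with $Jx=z-\langle w',z\rangle\mathbf 1$. This gives

$$
\langle w-w',\,(b-w)-(b'-w')\rangle\ge0 .
$$

Taking $b=b'$ shows that $P_V=P_{V'}$. Any two frames are independent of a common third one, so $P=P_V$ does not depend on $V$.

The map $W$ with graph $\{(b-P(b),P(b)):b\in\mathbb R^M\}$ is therefore monotone, and $I+W$ is onto. Hence $W$ has a closed graph and nonempty compact convex values. It is shift-invariant, and its values consist of positive vectors. Each pair in its graph is regular and independent of any prescribed matrix.

**Step 3: every equilibrium follows $W$.** Let $(\ell,J)\in\mathcal E$. By (11), $\langle w,Jx\rangle\ge0$ for all $x$, all $t>0$ and all $w\in W(\ell+tJx)$. Letting $t\to0$ gives $\max_{w\in W(\ell)}\langle w,Jx\rangle\ge0$ for all $x$. By separation,

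$$
0\in J^\top W(\ell).\tag{12}
$$

**Step 4: decoupling.** Fix $w\in W(\ell)$, an index $k$ and $t\in\mathbb R$. After a shift, assume that all coordinates of $\ell$ and of $\ell+te_k$ exceed $1$. Choose orthonormal vectors $v_i\in\mathbb R^{d-1}$ for $i\ne k$, and put $\bar x=\sum_{i\ne k}w_iv_i/(1-w_k)$. Consider the losses

$$
L_i=\ell_i+\tfrac12\|x-v_i\|^2-\tfrac12\|\bar x-v_i\|^2\quad(i\ne k),\qquad L_k=\ell_k+y^2 .
$$

The point $(\bar x,0)$ satisfies (12). It is the only such point. Indeed, every positive combination of these losses is strictly convex. A second such point, with losses $\ell'$ and weights $w'$, would give $\langle w,\ell'-\ell\rangle>0$ and $\langle w',\ell-\ell'\rangle>0$, contrary to monotonicity. So $(\bar x,0)$ is the equilibrium provided by (ii).

Now add $t$ to $L_k$. By (ii), the new equilibrium has the same $x$-part. By (12) and positivity of the weights, its $y$-part is zero, and some $w'\in W(\ell+te_k)$ satisfies $(w'_i)_{i\ne k}\propto(w_i)_{i\ne k}$.

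**Step 5: the functional equation.** By Step 4 and shift invariance, the set $\{\log(w_i/w_j):w\in W(\ell)\}$ depends only on $\ell_i-\ell_j$. Denote it by $F_{ij}(\ell_i-\ell_j)$.

On every line parallel to $e_i$, the $i$-th coordinate of $W$ is monotone, so it is multivalued at only countably many points. By Fubini's theorem, $W$ is single-valued almost everywhere, and hence so is each $F_{ij}$.

Let $i,j,k$ be distinct and $a\in\mathbb R$. Choose $b$ such that $F_{jk}(b)$ and $F_{ik}(a+b)$ are singletons. Then $F_{ij}(a)$ is their difference, so it is a singleton too. Thus $W$ is single-valued everywhere, and it is continuous because its graph is closed. For all $a,b$,

$$
F_{ij}(a)+F_{jk}(b)=F_{ik}(a+b).
$$

After subtracting their values at zero, the three functions coincide and are additive. Being continuous, all $F_{ij}$ are affine with one common slope $\beta$. So $W_i(\ell)\propto\hat\pi_ie^{\beta\ell_i}$ for some $\hat\pi>0$, and monotonicity gives $\beta\ge0$. With $\lambda=1/\beta$, equation (12) becomes (3). ∎

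## Appendix F. Proof of Theorem 4

Suppose $(\ell,w)$ and $(p,w')$ are regular pairs whose witnesses have row spaces meeting only at zero. The first witness has range $w^\perp$, so Lemma 2 applies as soon as

$$
\langle w,p-\ell\rangle>0,\qquad\langle w',\ell-p\rangle>0.\tag{13}
$$

**(a)** Assume the second alternative fails for some $K$, and hence for all larger $K$. For a regular pair $(p,w)$, put $\alpha_k=w_kp_k/\langle w,p\rangle$. Rescaling moves the pair to any loss vector $q\in\mathcal D$, with weights proportional to $\alpha_k/q_k$. It does not change the row space of the witness.

Take two independent regular pairs, with vectors $\alpha$ and $\alpha'$. Suppose $\alpha_i>0$ and $\alpha'_j>0$ for some $i\ne j$. Move the first pair to $\ell=\mathbf 1$. Move the second to the vector $p$ with $p_i=K$, $p_j=1/K$ and all other coordinates equal to $1$. For large $K$ we have $\sum_k\alpha_kp_k>1$ and $\sum_k\alpha'_k/p_k>1$, which is (13). Lemma 2 then produces the second alternative, a contradiction.

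Hence $\alpha=\alpha'=e_i$ for some $i$. By Lemma 1, any two regular pairs are independent of a common third one. So all regular pairs have the same weight vector $e_i$.

Finally, suppose $(\ell,J)\in\mathcal E$ and $J_i\ne0$. Choose $x$ with $J_ix=-\ell_i$. Take a regular pair independent of $J$. Move it to a vector $p$ with $p_i=\ell_i/K$ and $p_j>\max\{K\ell_j,\ \ell_j+J_jx\}$ for all $j\ne i$. Lemma 2 again produces the second alternative. Therefore $J_i=0$.

**(b)** Suppose two independent regular pairs have weights $w\ne w'$. Choose $z$ with $\langle w,z\rangle>0>\langle w',z\rangle$ and $\|z\|_\infty>\delta$. Place the pairs at $\ell$ and $p=\ell+z$, with $\ell$ large. Then (13) holds, contradicting Lemma 2. As in (a), all regular pairs therefore share one weight vector $\hat\pi$.

Suppose $(\ell,J)\in\mathcal E$ and $J^\top\hat\pi\ne0$. Choose $x$ with $\langle\hat\pi,Jx\rangle=-\delta-2$. Enlarge $\ell$ so that $p=\ell+Jx+\mathbf 1$ is positive, and place a regular pair independent of $J$ at $p$. Then $\|\ell-p\|_\infty\ge\langle\hat\pi,\ell-p\rangle=\delta+1$, which contradicts Lemma 2. ∎
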